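# ERROR BARS FOR DERIVATIVES FROM OUTER SPACE

Claude

*Autonomous unpublished manuscript*

A signal on $[0,1]$ is known only through intervals containing its values at $n$ times. Wahba (1969) estimated a derivative, or any continuous linear functional $N$, by applying $N$ to a function which minimizes $\int (f^{(m)})^2$ subject to the data. She showed that this estimate maximizes a likelihood in the Gaussian model whose $m$th derivative is white noise. We ask whether the same likelihood also tells how accurate the estimate is. Accuracy is measured by the posterior distribution in that model, with known scale and a flat prior on the polynomial part.

Suppose that $N$ involves only values and derivatives of order less than $m$, at $k$ points. Then, for all data with a proper posterior, the estimate lies within $(C_mk)^{1/2}$ posterior standard deviations of the posterior mean. The likelihood interval at a level of order $k$ is a credible interval, and it is shortest up to a factor independent of $n$ and of the data. Both orders in $k$ are sharp. For every other $N$, an integral for example, neither the bound on the error nor the coverage holds uniformly in the data. The results extend to differential operators with leading coefficient one and bounded lower coefficients. For $m=1$ and positive combinations of interior values, the best constant is $(15k)^{1/2}$.

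## 1. Introduction

An instrument on a space probe samples a signal $f$ at times $t_1<\dots<t_n$ in $[0,1]$, and can spend only a few bits on each sample. What reaches the ground is the statement
$$a_i\le f(t_i)\le b_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $a_i<b_i$, and an end point may be infinite if the instrument saturates. We call (1.1) *quantized data*. Wahba [18] proposed to estimate $f'(t_0)$ by $\hat f'(t_0)$, where $\hat f$ is a smoothest function consistent with (1.1).

An experimenter who is handed this number will want to know how far off it may be. There is an obvious candidate for an error bar: the set of values $f'(t_0)$ of all consistent functions which are almost as smooth as $\hat f$. This is the likelihood interval of the model in [18], and its end points are found by solving two convex programs.

There is no obvious reason to trust it. The likelihood is maximized over $n$ nuisance variables, and the maximum is typically attained on the boundary of the box (1.1). The conditional distribution of the signal is spread over the interior, and is found by an $n$-dimensional integration.

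We shall see that for derivatives the two calculations agree up to constants, whatever the number and position of the samples and whatever the intervals. Wahba observed that her construction treats all continuous linear functionals alike. The agreement, however, holds precisely for finite combinations of values and derivatives.

In Section 2 we describe the model and bound the error of the estimate. In Section 3 we obtain the coverage and length of the likelihood interval. In Section 4 we prove the converse, and find exact constants for $m=1$. Section 5 treats other smoothness criteria. All coverage statements refer to posterior probability given the data.

## 2. The Model and the Error of the Smoothest Estimate

Fix $m\ge1$. Let $\mathcal H_m$ be the Sobolev space of functions on $[0,1]$ with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L^2$. Put
$$(f,g)=\int_0^1f^{(m)}g^{(m)}\,dt,\qquad \|f\|^2=(f,f),$$
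and write $\|f\|_G$ when the integral is taken over $G$. The *jet* of $f$ at $t$ is $(f(t),\dots,f^{(m-1)}(t))$.

The model of [18] is
$$Y(t)=\sum_{j=0}^{m-1}\theta_j\frac{t^j}{j!}+\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,dW(u), \tag{2.1}$$
where $W$ is the Wiener process. Let $M$ be the product of Lebesgue measure for $\theta$ and Wiener measure, and let $\xi(\varphi)=\int\varphi^{(m)}dW$. A continuous linear functional on $\mathcal H_m$ has the form $Nf=\sum c_jf^{(j)}(0)+(f,\eta)$, and we set $NY=\sum c_j\theta_j+\xi(\eta)$. We always take $N\neq0$.

The *support* of $N$ is the smallest closed set such that $Nf=0$ whenever $f$ vanishes near it. Let $k(N)\le\infty$ be the number of its points. It is finite exactly when $N$ is a linear combination of the entries of finitely many jets. For $Nf=f'(t_0)$, with $m\geq 2$, we have $k(N)=1$.

The proof requires a wider class of data than (1.1). By *log-concave data* we mean lower semicontinuous convex functions $V_i:\mathbb R\to(-\infty,\infty]$, each finite on some open interval, for which $\exp(-\sum V_i(Y(t_i)))\,dM$ has finite mass. Normalized, this measure is the posterior $P$, and $E$, $\operatorname{Var}$, $\operatorname{Cov}$ refer to it.

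Quantized data are the case in which $V_i$ is $0$ on $[a_i,b_i]$ and $\infty$ elsewhere. Finite mass is assumed for them too. It holds if $m$ of the intervals are bounded.

Let $\hat f$ be any minimizer of
$$U(f)=\tfrac12\|f\|^2+\sum_iV_i(f(t_i)). \tag{2.2}$$
For quantized data, $N\hat f$ is Wahba's estimate.

**Theorem 1.** *There is a constant $C_m$, depending only on $m$, such that for all log-concave data, every minimizer $\hat f$ and every $N$,*
$$(N\hat f-E\,NY)^2\le A^2\operatorname{Var}NY,\qquad A^2=C_m\min(k(N),n). \tag{2.3}$$

Thus the conditional mean square error of $\hat f'(t_0)$ is at most $1+C_m$ times the least possible, for every data set. If $W$ in (2.1) is multiplied by a constant, the same bound follows by rescaling. For quantized data $\hat f$ does not depend on that constant, so one estimate is nearly optimal for all scales at once.

For exact data or Gaussian errors, the spline equals the posterior mean [10], [19]. Under inequality constraints, Bay, Grammont and Maatouk [2] identify the spline with the posterior mode, and show numerically that it differs from the mean. In one variable, mean and mode are within $\sqrt3$ standard deviations [8]. That result does not apply here, since $N\hat f$ need not be the mode of the distribution of $NY$. In statistical mechanics the displacement of a mean by a wall is called entropic repulsion, and it has been estimated for particular walls; see [6], [7].

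We prove Theorem 1 through five lemmas. The letter $C$ denotes constants depending only on $m$. The following standard facts will be used.

(a) Marginals of log-concave functions are log-concave [15]. A real log-concave variable $Z$ of variance $\sigma^2>0$ has density at most $1/\sigma$ and satisfies $E|Z|^7\le C(EZ^2)^{7/2}$ [11]. It also satisfies $|E(Z-EZ)^3|\le2\sigma^3$ [5].

(b) Let $\Phi$ be lower semicontinuous and convex on $\mathbb R^n$, and finite on an open set. Then $e^{-\Phi}$ is integrable if and only if the set of minimizers of $\Phi$ is nonempty and bounded. In that case $\Phi$ grows at least linearly.

(c) Finite mass forces $n\ge m$. Let $y=(Y(t_i))$, and let $Sy$ be its smoothest interpolant. Under $M$, the vector $y$ has density proportional to $\exp(-\|Sy\|^2/2)$, and $Y-Sy$ is an independent centered Gaussian process [10], [19].

Hence under $P$ the vector $y$ has density proportional to $e^{-U(Sy)}$. Each $NY$ is log-concave, and $N\mapsto NY$ is continuous into $L^2(P)$. Moreover
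$$E\,NY=Nh,\qquad h=S(Ey)\in\mathcal H_m.$$

Let $\mathcal D$ be the set of $\lambda$ with $Ee^{\lambda NY}<\infty$, and let $P_\lambda$ be proportional to $e^{\lambda NY}P$. If $f$ has values $y$ at the $t_i$, then $U(f)=U(Sy)+\frac12\|f-Sy\|^2$. By (b) and (c), $\mathcal D$ is an open interval containing $0$. It consists of the $\lambda$ for which $U-\lambda N$ has bounded sublevel sets in $\mathcal H_m$, and for these $\lambda$ a minimizer exists.

Call data *centered* if $V_i\ge V_i(0)=0$ for all $i$.

**Lemma 1.** *Let $\lambda\in\mathcal D$, and let $f_\lambda$ minimize $U-\lambda N$. Then the law of $Y-f_\lambda$ under $P_\lambda$ is the posterior for some centered data at the same times.*

*Proof.* By optimality, there are subgradients $c_i$ of $V_i$ at $f_\lambda(t_i)$ such that
$$(f_\lambda,\varphi)+\sum c_i\varphi(t_i)=\lambda N\varphi\qquad\text{for all }\varphi\in\mathcal H_m.$$
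By the Cameron–Martin formula, the law in question has $M$-density proportional to
$$\exp\Big(\lambda NY-\xi(f_\lambda)-\sum V_i(f_\lambda(t_i)+Y(t_i))\Big).$$
The first two terms in the exponent add up to $\sum c_iY(t_i)$. The required data are therefore $V_i(f_\lambda(t_i)+x)-V_i(f_\lambda(t_i))-c_ix$. ∎

It thus suffices to prove
$$(Nh)^2\le A^2\operatorname{Var}NY\qquad\text{for centered data.} \tag{2.4}$$

Replace $V_i(x)$ by $\inf_z\{V_i(z)+(x-z)^2/(2\varepsilon)\}$. These functions are convex, have Lipschitz derivatives, have the same zeros as $V_i$, and increase to $V_i$ as $\varepsilon\downarrow0$. By (b) they are again centered data, and the moments of $y$ converge by dominated convergence. So for the rest of this section the data are centered and each $V_i'$ is Lipschitz.

We abbreviate $V_i'(Y(t_i))$ to $V_i'$, and define
$$\kappa_i=E|V_i'|,\qquad \nu_i=\operatorname{Cov}(Y(t_i),V_i').$$
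Let $\kappa$ and $\nu$ be the measures with these masses at the $t_i$. One may think of $\kappa_i$ as the pressure on the $i$th constraint. The number $\nu_i$ is its share of the degrees of freedom; for Gaussian errors it is the usual leverage. We have
$$\nu_i\ge0,\qquad h(t_i)\,EV_i'\ \ge\ |h(t_i)|\,\kappa_i-2\nu_i. \tag{2.5}$$
To see this, let $x=h(t_i)$, and suppose by symmetry that $x\ge0$. Then $\nu_i$ is the expectation of $(Y(t_i)-x)(V_i'-V_i'(x))$, which is nonnegative. Where $V_i'<0$ we have $Y(t_i)<0$, so the product is at least $x|V_i'|$. Hence $2\nu_i\ge2xE(V_i')^-=x\kappa_i-xEV_i'$.

Next let $\varphi_1,\dots,\varphi_p\in\mathcal H_m$ be nonzero, with disjoint supports. If all $\|\varphi_l\|>0$, put $s_l=\xi(\varphi_l)/\|\varphi_l\|^2$. Otherwise $p=1$ and $\varphi_1$ is a polynomial of degree less than $m$, and we let $s_1$ be a linear function of $\theta$ which equals $1$ on $\varphi_1$. Put $Y^\circ=Y-\sum s_l\varphi_l$.

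In the coordinates $(Y^\circ,s_1,\dots,s_p)$ the measure $M$ is a product. So under $P$, given $Y^\circ$, the $s_l$ are independent, with densities
$$q_l(s)\propto\exp\big(-\tfrac12\|\varphi_l\|^2s^2-v_l(s)\big),\qquad v_l(s)=\sum_iV_i\big(Y^\circ(t_i)+s\varphi_l(t_i)\big). \tag{2.6}$$
Taking $p=1$ shows that $\operatorname{Var}NY>0$. Integration by parts in (2.6) gives, for Lipschitz $F$, any $\varphi$ and any functional $N_1\ne0$,
$$E\Big[F(N_1Y)\Big(\xi(\varphi)+\sum_i\varphi(t_i)V_i'\Big)\Big]=N_1\varphi\cdot EF'(N_1Y). \tag{2.7}$$

**Lemma 2.** *If $\zeta\in\mathbb R^p$ has density $e^{-\Phi-\Psi}$, with $\Phi$ and $\Psi$ finite and convex, then $E[(\zeta-E\zeta)\cdot\nabla\Phi(\zeta)]\le p$.*

*Proof.* Integration by parts shows that this expectation and the corresponding one for $\Psi$ add up to $p$. Subtracting from each gradient a subgradient at $E\zeta$ leaves the expectations unchanged, and makes both integrands nonnegative. ∎

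With (a), Lemma 2 gives $\nu_i\le1$ and $\operatorname{Var}\xi(\varphi)\le\|\varphi\|^2$.

**Lemma 3.** *If $\varphi_1,\dots,\varphi_p$ are nonzero and have disjoint supports, then*
$$\operatorname{Var}NY\ \ge\ \frac13\sum_l\frac{(N\varphi_l)^2}{\big(\|\varphi_l\|+2\int|\varphi_l|\,d\kappa\big)^2}.$$

*Proof.* Let $E^\circ$ and $\operatorname{Var}^\circ$ be conditional on $Y^\circ$. By Lemma 2, $\|\varphi_l\|^2\operatorname{Var}^\circ s_l\le1$. The variable $\|\varphi_l\|^2s_l+v_l'(s_l)$ has conditional mean zero. Centering its two terms separately, we get
$$2\sup q_l\le\int|q_l'|\le\|\varphi_l\|+2E^\circ|v_l'(s_l)|.$$
A density $q$ has variance at least $1/(12\sup q^2)$. Also $E|v_l'(s_l)|\le\int|\varphi_l|\,d\kappa$. By conditional independence,
$$\operatorname{Var}NY\ge\sum_l(N\varphi_l)^2\,E\operatorname{Var}^\circ s_l,$$
and Jensen's inequality for $x^{-2}$ finishes the proof. ∎

We shall cut $h$ into pieces for which the denominators in Lemma 3 are bounded. The lengths of the pieces are chosen from $\kappa$, much as a local length scale is attached to a potential in the theory of Schrödinger operators [16]. For an open interval $I$ put
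$$\tau(I)=|I|^{1/4}\int_I\operatorname{dist}(t,\partial I)^{m-3/4}\,d\kappa(t).$$
The main point is that an interval under little pressure carries few degrees of freedom, however many samples it contains.

**Lemma 4.** *If $\tau(I)\le1$, then $\nu(I)\le C$.*

*Proof.* For an interval $D$, let $\mathcal H_0(D)$ consist of the functions which vanish outside $D$ and have zero jets at both ends of $D$. Give it the inner product $(\cdot,\cdot)$. If $D$ is cut into $D'$ and $D''$, then $\mathcal H_0(D')\oplus\mathcal H_0(D'')$ has codimension $m$ in $\mathcal H_0(D)$.

Bisect $I$ repeatedly, and choose an orthonormal basis in each of these orthogonal complements. A continuous function vanishing on a dense set is zero, so together they form an orthonormal basis $\{e\}$ of $\mathcal H_0(I)$. It has $m2^j$ members at level $j\ge0$. Their $m$th derivatives are multiwavelets of the kind introduced by Alpert [1].

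Let $Bf$ be the smoothest function on $I$ with the same jets as $f$ at the two ends. It is orthogonal to $\mathcal H_0(I)$. For $t\in I$ we therefore have
$$Y(t)=BY(t)+\sum_e\xi(e)e(t),$$
with convergence in $L^2(P)$ because $\sum e(t)^2<\infty$. Apply (2.7) with $\varphi=e$, $N_1Y=\xi(e)$ and $F(s)=s-E\xi(e)$. This gives
$$\nu(I)=\sum_{t_i\in I}\operatorname{Cov}(BY(t_i),V_i')+\sum_e\big(1-\operatorname{Var}\xi(e)\big). \tag{2.8}$$

Consider the first sum. Let $\zeta\in\mathbb R^{2m}$ be the pair of end jets of $Y$, so that $BY$ is linear in $\zeta$. Under $M$, the Gaussian process $Y-BY$ on $I$ is independent of $\zeta$ and the values of $Y$ outside $I$, taken together. Let $e^{-\Phi(\zeta)}$ be the average of $\exp(-\sum_{t_i\in I}V_i(Y(t_i)))$ over this process.

Then $\zeta$ has posterior density $e^{-\Phi-\Psi}$, where $\Psi$ accounts for the prior and the remaining data. Both functions are convex by (a). Differentiating the average shows that the first sum in (2.8) equals $E[(\zeta-E\zeta)\cdot\nabla\Phi(\zeta)]$. By Lemma 2 it is at most $2m$.

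For the second sum, fix $e$, and put $s=\xi(e)$ and $w_e=\int|e|\,d\kappa$. If $e$ belongs to the dyadic interval $D$, Taylor's formula at the nearer end of $D$ gives, for $t\in D$,
$$|e(t)|\le\operatorname{dist}(t,\partial D)^{m-1/2}\le|D|^{1/4}\operatorname{dist}(t,\partial I)^{m-3/4}. \tag{2.9}$$
Hence $w_e\le1$, and the sum of the $w_e$ at level $j$ is at most $m2^{-j/4}$.

By (2.7) with $F=1$, we have $|Es|\le w_e$. So $Es^2\le2$, and $E|s|^7\le C$ by (a). By (2.7) with $F(s)=\max(-T,\min(s,T))$,
$$Es^2\ge E\,sF(s)\ge P(|s|<T)-Tw_e\ge1-CT^{-7}-Tw_e.$$
Take $T=w_e^{-1/8}$, or let $T\to\infty$ if $w_e=0$. We obtain $1-\operatorname{Var}s\le Cw_e^{7/8}$. By Hölder's inequality, level $j$ contributes to (2.8) at most
$$C(m2^j)^{1/8}(m2^{-j/4})^{7/8}=Cm\,2^{-3j/32},$$
which is summable. ∎

**Lemma 5.** *Let the interval $G$ contain disjoint open intervals $I_1,\dots,I_m$ with $\tau(I_l)=1$. Then, for $f\in\mathcal H_m$ and $0\le j<m$,*
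$$\sup_G|f^{(j)}|\le C|G|^{m-j-1/2}\Big(\|f\|_G+\int_G|f|\,d\kappa\Big).$$

*Proof.* Let $w=\int_G|f|\,d\kappa$. Since $\tau(I_l)=1$, there is a point $x_l\in I_l$, at some distance $d_l$ from $\partial I_l$, with
$$|f(x_l)|\le w|I_l|^{1/4}d_l^{m-3/4}\le w|G|^{1/2}d_l^{m-1}.$$
The other chosen points are at distance at least $d_l$ from $x_l$. By Lagrange's formula, the polynomial $\pi$ of degree less than $m$ which interpolates $f$ at these points satisfies $|\pi^{(j)}|\le Cw|G|^{m-j-1/2}$ on $G$.

By Rolle's theorem, each derivative of $f-\pi$ of order less than $m$ has a zero in $G$. Successive integration gives $|(f-\pi)^{(j)}|\le|G|^{m-j-1/2}\|f\|_G$. ∎

*Proof of Theorem 1.* The quantity $\tau(I)$ is continuous and nondecreasing in the right end point of $I$. Starting from $0$, cut off consecutive intervals with $\tau=1$ for as long as possible. Each contains a sampling time, so there are at most $n$ of them. What is left has $\tau<1$.

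Collect these intervals, $m$ at a time, into groups $G_1,\dots,G_R$, and attach everything left over to the last group. Assign end points so that the groups partition $[0,1]$. By Lemma 4 and $\nu_i\le1$, we have $\nu(G_l)\le C$. If there are fewer than $m$ intervals, put $R=0$; then $\nu([0,1])\le C$.

Let $\omega_l$ be smooth and rise from $0$ to $1$ across the middle third of $G_l$, with $|\omega_l^{(j)}|\le C|G_l|^{-j}$ for $j\le m$. Put $\omega_0=1$ and $\omega_{R+1}=0$. Then
$$h=\sum_{l=0}^R\varphi_l,\qquad\varphi_l=(\omega_l-\omega_{l+1})h.$$
We claim that
$$\|\varphi_l\|+2\int|\varphi_l|\,d\kappa\le C. \tag{2.10}$$

For smooth $\chi\ge0$, use (2.7) with $F=1$ and $\varphi=\chi h$, and then (2.5). The result is
$$(h,\chi h)+\int\chi|h|\,d\kappa\le2\int\chi\,d\nu. \tag{2.11}$$
If $R=0$, the choice $\chi=1$ proves (2.10). Otherwise we use the classical cutoff argument of Caccioppoli. Put
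$$\mathcal E_l=\|h\|_{G_l}^2+\int_{G_l}|h|\,d\kappa,\qquad\mathcal E_0=\mathcal E_{R+1}=0.$$
The function $(\omega_lh)^{(m)}-\omega_lh^{(m)}$ is supported in $G_l$. By Leibniz's rule and Lemma 5,
$$\big\|(\omega_lh)^{(m)}-\omega_lh^{(m)}\big\|_{L^2}\le C(\mathcal E_l^{1/2}+\mathcal E_l). \tag{2.12}$$
For $1\le a\le b\le R$, take $\chi=\omega_{a-1}-\omega_{b+1}$ in (2.11). By (2.12) and the Schwarz inequality, there is a constant $K=K(m)$ such that
$$\sum_{l=a}^b\mathcal E_l\le K\big(b-a+1+\mathcal E_{a-1}^{3/2}+\mathcal E_{b+1}^{3/2}\big).$$

Apply this to a maximal run $a,\dots,b$ of indices with $\mathcal E_l>2K$. The term $K(b-a+1)$ is then at most half of the left side, while $\mathcal E_{a-1},\mathcal E_{b+1}\le2K$. So the sum over the run is at most $4K(2K)^{3/2}$. Thus every $\mathcal E_l\le C$, and (2.10) follows from (2.12).

The cutoffs $\omega_l-\omega_{l+1}$ with even $l$ have disjoint supports, and so have those with odd $l$. Two applications of Lemma 3 give
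$$\sum_l(N\varphi_l)^2\le C\operatorname{Var}NY.$$
At most $\min(2k(N),n+1)$ of the numbers $N\varphi_l$ are nonzero, and their sum is $Nh$. The Schwarz inequality gives (2.4). ∎

## 3. The Coverage and Length of the Likelihood Interval

Define
$$\ell(z)=\min\{U(f):Nf=z\}-U(\hat f),\qquad J_r=\{z:\ell(z)\le r\}. \tag{3.1}$$
For quantized data, $J_r$ is the range of $Nf$ over the functions which satisfy (1.1) and $\|f\|^2\le\|\hat f\|^2+2r$. When $NY$ and $y$ have a joint density given $\theta$, its supremum over $\theta$ and over the box is proportional to $e^{-\ell(z)}$. This is the likelihood maximized in [18].

**Theorem 2.** *Let the data be log-concave, let $A$ be as in Theorem 1, and let $\sigma^2=\operatorname{Var}NY$. For $x>0$ and $r=(1+A)(A+x)$,*
$$P(NY\in J_r)\ge1-2e^{-x}. \tag{3.2}$$
*For every $r\ge0$ we have $|J_r|\le4(1+A+r)\sigma$. Moreover*
$$\frac{\sigma}{2(1+A)(2+A)}\le|J_1|\le4(2+A)\sigma. \tag{3.3}$$

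For a derivative, $A$ depends only on $m$. A fixed level $r$ then gives the stated coverage for every data set, and $|J_1|$ determines the posterior standard deviation up to a fixed factor. By (a), any set of posterior probability at least $1/2$ has length at least $\sigma/2$. So at any such coverage the interval in (3.2) is shortest up to the factor $8(1+A+r)$.

For Gaussian errors, likelihood intervals coincide with the Bayesian intervals of [20]. For general log-concave posteriors, Pereyra [14] shows that a sublevel set of $U$ is a credible region when the level is of the order of the dimension, which here is $n$. Theorem 2 replaces $n$ by $k(N)$. The theory of profile likelihood [12] and the Bernstein–von Mises theorems [3], [4] are asymptotic. Finite sample Laplace approximations such as [17] require a smooth likelihood and a small effective dimension.

*Proof.* For $\lambda\in\mathcal D$ put
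$$\psi(\lambda)=\log Ee^{\lambda NY},\qquad\mu(\lambda)=\psi'(\lambda),\qquad\sigma(\lambda)^2=\psi''(\lambda),\qquad z(\lambda)=Nf_\lambda.$$
Lemma 1 and (2.4) give the first of the inequalities
$$|z(\lambda)-\mu(\lambda)|\le A\sigma(\lambda),\qquad|\sigma'(\lambda)|\le\sigma(\lambda)^2. \tag{3.4}$$
The second is the third moment bound in (a), applied to $P_\lambda$. Let a star denote the Legendre transform. We shall show that, for all real $u$,
$$\ell(u)\le(1+A)\big(A+\psi^*(u)\big). \tag{3.5}$$

The sublevel sets of $U$ are weakly compact, so $\ell$ is convex and lower semicontinuous. The point $z(\lambda)$ maximizes $\lambda z-\ell(z)$. Hence $z(\lambda)$ is nondecreasing, and $\ell^*(\lambda)=\int_0^\lambda z$ on $\mathcal D$.

Outside the closure of $\mathcal D$ we have $\ell^*=\infty$. Indeed, if $U-\lambda N$ is bounded below, then $U-\alpha\lambda N$ has bounded sublevel sets for $0\le\alpha<1$.

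By symmetry we may assume $u\ge z(0)$. Since $\ell=\ell^{**}$,
$$\ell(u)=\int_{\mathcal D\cap(0,\infty)}\Delta(\lambda)\,d\lambda,\qquad\Delta(\lambda)=(u-z(\lambda))_+. \tag{3.6}$$
Put $g(\lambda)=\mu(\lambda)-u$. Then $g$ is increasing and $\Delta$ is nonincreasing. We split (3.6) according to the sign of $g$.

On the interval where $g>0$ and $\Delta>0$, (3.4) gives $g'\ge(g+\Delta)^2/A^2$. The function $g/(g+\Delta)$ is nondecreasing there, with values in $[0,1]$. Almost everywhere its derivative is at least $g'\Delta/(g+\Delta)^2\ge\Delta/A^2$. So this part of (3.6) is at most $A^2$.

Now let $[0,\lambda_1]\subset\mathcal D$ be any interval on which $g\le0$. There $\Delta\le|g|+A\sigma(\lambda)$, and
$$\int_0^{\lambda_1}|g|=\lambda_1u-\psi(\lambda_1)\le\psi^*(u).$$
Put $\rho=|g|/\sigma(\lambda)$. By (3.4), $-\rho'\ge\sigma(\lambda)(1-\rho)$. Hence, almost everywhere,
$$\sigma(\lambda)\le|g|+\sigma(\lambda)(1-\rho)_+\le|g|-(\min(\rho,1))'.$$
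It follows that $\int_0^{\lambda_1}\sigma(\lambda)\,d\lambda\le\psi^*(u)+1$. So the part of (3.6) where $g\le0$ is at most $(1+A)\psi^*(u)+A$. This proves (3.5).

Chernoff's inequality, applied on each side of the mean, gives $P(\psi^*(NY)>x)\le2e^{-x}$. With (3.5) this proves (3.2).

For the length, let $\lambda_0=1/(2\sigma)$. By (3.4), $1/\sigma(\lambda)$ has derivative at most $1$ in absolute value. So $\sigma(\lambda)\le2\sigma$ on $\mathcal D\cap[0,\lambda_0]$, and $\psi$ is bounded there. Fatou's lemma and the openness of $\mathcal D$ now show that $\lambda_0\in\mathcal D$. Further, $\mu(\lambda_0)\le\mu(0)+2\sigma$, so that
$$z(\lambda_0)\le\mu(0)+2(1+A)\sigma.$$
If $u\in J_r$, then $\lambda_0u-r\le\ell^*(\lambda_0)\le\lambda_0z(\lambda_0)$, and hence $u\le\mu(0)+2(1+A+r)\sigma$. The same argument on the other side gives the upper bound for $|J_r|$.

Finally let $r_0=(1+A)(2+A)$. By (3.2), $J_{r_0}$ has probability greater than $1/2$, and hence length at least $\sigma/2$. Convexity of $\ell$ gives $|J_1|\ge|J_{r_0}|/r_0$. ∎

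## 4. Functionals Other Than Derivatives

The factor $k(N)$ cannot be improved in order, no matter how unequal the weights that $N$ gives to the points of its support.

**Theorem 3.** *Suppose that the support of $N$ has at least $k\ge1$ points in $(0,1)$. Then there are quantized data, with bounded intervals, such that every smoothest function satisfies*
$$(N\hat f-E\,NY)^2\ge\frac{k}{150m^2}\operatorname{Var}NY,$$
*and such that*
$$P(NY\in J_r)\le\frac{600m^2}{k}\qquad\text{for }r=\frac{k}{1200m^2}.$$

*Proof.* Let $v(D)$ be the squared norm of $N$ on $\mathcal H_0(D)$. It is positive if $D$ has a point of the support in its interior. It decreases continuously to $0$ as $D$ shrinks to a point, because the spaces $\mathcal H_0(D)$ are continuous under decreasing intersections and closures of increasing unions. We may therefore choose disjoint closed intervals $D_1,\dots,D_k$ in $(0,1)$ with a common value $v(D_l)=v>0$.

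Fix one of them, $D$, and let $\eta$ represent $N$ on $\mathcal H_0(D)$. Bisect $D$ repeatedly into parts of equal measure for the density $(\eta^{(m)})^2+v/|D|$. An interval $I$ of level $j$ has measure $2^{1-j}v$, and the lengths tend to zero.

Let $x_I$ be the point at which $I$ is cut. In $\mathcal H_0(I)$, orthonormalize the representers of $f(x_I),\dots,f^{(m-1)}(x_I)$, in this order, to get $e_{I,0},\dots,e_{I,m-1}$. As in Lemma 4, all these functions together form an orthonormal basis of $\mathcal H_0(D)$. Thus
$$\sum_{I,p}(Ne_{I,p})^2=v,\qquad|Ne_{I,p}|\le(2^{1-j}v)^{1/2}\ \text{ at level }j.$$
Since $\sum_{j\ge0}2^{(1-j)/2}<5$, there are $j$ and $p$ with
$$\sum_{I\text{ of level }j}|Ne_{I,p}|\ge\frac{\sqrt v}{5m}. \tag{4.1}$$
Make such a choice in each $D_l$, and call the intervals of the chosen level *selected*.

We first use idealized data. The exact conditions are as follows.

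* The jet is zero at both ends of each selected interval $I$, and the derivatives of order less than $p$ vanish at $x_I$.
* The jet is zero at $0$, at $1$, and at finitely many further points outside the $D_l$. These are taken so dense that $N$ has squared norm at most $v$ on the functions which satisfy these conditions and vanish on all the $D_l$.

The second requirement can be met because the subspaces concerned decrease to $\{0\}$.

Let $\mathcal H^\circ$ be the subspace defined by all the exact conditions. On it, $N$ has squared norm at most $(k+1)v$. Given these conditions, $Y$ is the standard Gaussian process on $\mathcal H^\circ$. The selected $e_{I,p}$ are orthonormal members of $\mathcal H^\circ$, and $Y^{(p)}(x_I)$ is a positive multiple of $\xi(e_{I,p})$.

Now require each $Y^{(p)}(x_I)$ to have the sign of $Ne_{I,p}$, with either sign if this is zero. The $\xi(e_{I,p})$ become independent signed half-normal variables, and the rest of $Y$ is unaffected. So $E\,NY=\sqrt{2/\pi}\,\sum|Ne_{I,p}|$, and the variance does not increase. By (4.1),
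$$E\,NY>\frac{k\sqrt v}{7m},\qquad\operatorname{Var}NY<3kv,\qquad\|N|_{\mathcal H^\circ}\|^2<3kv. \tag{4.2}$$

We pass to quantized data in two steps. First replace the derivatives at each point by divided differences on a cluster of points of spacing $\varepsilon$. The conditions then say that certain values of $Y$ are zero and that others have prescribed signs. Suitably normalized divided differences of order less than $m$ converge to derivatives in the norm of the dual of $\mathcal H_m$, and the limiting functionals are linearly independent. So the conditional Gaussian covariances converge, and (4.2) holds for some $\varepsilon>0$.

Next replace each zero value by $[-\delta,\delta]$, and cut each half-line off at distance $1/\delta$. The moments converge as $\delta\to0$, so (4.2) persists for small $\delta$.

The zero function is consistent with these data. Every consistent $f$ lies within $O(\delta)$ of $\mathcal H^\circ$, so that
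$$|Nf|\le\sqrt{3kv}\,\|f\|+O(\delta).$$
In particular $N\hat f=O(\delta)$, and (4.2) gives the first assertion. For the stated $r$ and small $\delta$, all points of $J_r$ have absolute value less than $k\sqrt v/(14m)$. Chebyshev's inequality and (4.2) give the second assertion. ∎

Let $\Lambda(N)$ be the supremum of $(N\hat f-E\,NY)^2/\operatorname{Var}NY$ over all quantized data and all smoothest functions. Theorems 1–3 give the following.

**Corollary.** *We have*
$$\frac{k(N)-2}{150m^2}\le\Lambda(N)\le C_mk(N),$$
*and the following are equivalent:*

1. *$N$ is a finite linear combination of values and derivatives of order less than $m$;*
2. *$\Lambda(N)<\infty$;*
3. *there is an $r$ such that $P(NY\in J_r)\ge1/2$ for all quantized data.*

The two kinds of functionals singled out in [18] therefore behave differently. Derivatives satisfy 2 and 3, and no nonzero weighted integral $\int wf\,dt$ does.

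For $m=1$, where $\hat f$ is a taut string and $Y$ is Brownian motion, the constant can be found.

**Theorem 4.** *Let $m=1$ and $Nf=\sum_{j=1}^kc_jf(x_j)$, with $c_j>0$ and $0<x_1<\dots<x_k<1$. Then $\Lambda(N)=15k$, and Theorems 1 and 2 hold with $A^2=15k$.*

*Proof.* We prove (2.4) with this constant. Let $\mathcal C$ be the class of bounded functions $g\ge0$ such that $g(x)/|x|$ is nonincreasing in $|x|$ on each half-line. It contains the constant $1$. For centered data it is preserved under multiplication by $e^{-V_i}$.

It is also preserved under convolution with a centered normal density. By scaling, it suffices to consider the standard density $\gamma$. Each member of $\mathcal C$ is almost everywhere a mixture of the functions $x1_{(0,c)}(x)$ and their mirror images. For $u(x)=\int_0^cy\,\gamma(x-y)\,dy$, direct calculation gives
$$u(x)-xu'(x)=\gamma(x-c)\big(e^{c^2/2-cx}-1+cx\big)\ge0,$$
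so $u\in\mathcal C$.

By the Markov property, the density $q$ of $Y(x_j)$ is proportional to a product of two functions. Each is obtained from $1$ by the two operations just considered, one from the left of $x_j$ and one from the right. So $q(x)/x^2$ is nonincreasing in $|x|$ on each half-line.

This is 3-unimodality in the sense of Olshen and Savage [13]. It means that $Y(x_j)$ is distributed as a product $TZ$ of independent variables, where $T$ has density $3x^2$ on $[0,1]$. Arguing as in [8],
$$(EY(x_j))^2=\tfrac9{16}(EZ)^2\le\tfrac9{16}EZ^2=\tfrac{15}{16}EY(x_j)^2.$$
That is, $h(x_j)^2\le15\operatorname{Var}Y(x_j)$.

The joint density of $Y$ at the points $t_i$ and $x_j$ is multivariate totally positive of order two, so all covariances of these values are nonnegative [9]. Hence
$$(Nh)^2\le k\sum c_j^2h(x_j)^2\le15k\sum c_j^2\operatorname{Var}Y(x_j)\le15k\operatorname{Var}NY.$$

For the reverse inequality, fix $x'\in(x_k,1)$. Take the data $0\le Y(x_j)\le\delta/c_j$, $Y(1)\le0$, and $Y\ge0$ on a finite subset of $[0,x']$. The only smoothest function is $0$.

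Let the finite subset increase to a dense one. The joint density of the $Y(x_j)$ converges on their box to a multiple of
$$g_0(y_1)\,p_1(y_1,y_2)\cdots p_{k-1}(y_{k-1},y_k)\,g_1(y_k).$$
Here the $p_j$ are transition densities of Brownian motion killed at $0$, and $g_0,g_1$ are integrals of such densities against bounded positive functions. By the reflection principle, near the origin $p_j(y,y')$ is asymptotic to a positive multiple of $yy'$, and $g_0(y),g_1(y)$ to positive multiples of $y$.

So, as $\delta\to0$, the variables $c_jY(x_j)/\delta$ converge in law to independent copies of $T$. These have mean $3/4$ and variance $3/80$, and the ratio tends to $(3k/4)^2/(3k/80)=15k$. ∎

## 5. Other Smoothness Criteria

Wahba also considers criteria defined by a differential operator. Let
$$Lf=f^{(m)}+\sum_{j<m}p_j(t)f^{(j)},$$
where the $p_j$ are measurable and $|p_j|\le\beta$. Put $(f,g)=\int Lf\,Lg\,dt$ and $\xi(\varphi)=\int L\varphi\,dW$. Let $Y$ solve $LY=dW/dt$, with Lebesgue measure on its initial jet.

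**Theorem 5.** *In this model Theorems 1–3 and the Corollary hold, with $C_m$ replaced by a constant depending only on $m$ and $\beta$.*

No Tchebychev property of the null space of $L$ is required. As before, the posterior is assumed to have finite mass.

*Proof.* Read "solution of $Lf=0$" for "polynomial" in the construction of (2.6). The form of the operator is then used only in (2.9), Lemma 5 and (2.12).

If $e$ has a zero jet at some point, Gronwall's inequality gives $\|e^{(m)}\|_{L^2}\le C\|Le\|_{L^2}$. So (2.9) holds with a constant factor, and Lemma 4 follows as before.

Lemma 5, as proved, gives
$$\|f^{(m)}\|_{L^2(G)}\le\|Lf\|_{L^2(G)}+C\beta|G|\Big(\|f^{(m)}\|_{L^2(G)}+\int_G|f|\,d\kappa\Big).$$
Hence it holds for the new seminorm whenever $|G|\le1/Q$, for an integer $Q=Q(m,\beta)$.

In the proof of Theorem 1, form the groups from $mQ$ intervals instead of $m$, with $R=0$ if there are fewer. Each group contains a run of $m$ consecutive intervals of total length at most $1/Q$. Let $\omega_l$ rise across the middle third of this run. Lemma 5 on the run gives (2.12) for $L(\omega_lh)-\omega_lLh$. The rest is unchanged. ∎

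Theorem 5 includes the example $L=\prod(D+\alpha_\nu)$ of [18]. The general model of that paper allows any continuous covariance, and in this generality Theorem 1 is false, even for a derivative.

**Theorem 6.** *Let $X$ be a zero mean Gaussian process on $[0,1]$ with infinitely differentiable covariance. Suppose that $X(t_0),X'(t_0),\dots$ are linearly independent at some $t_0<1$. Let $\hat f$ be the consistent function of least reproducing kernel norm. Then, for each $j\ge0$, the ratio*
$$\frac{\big(\hat f^{(j)}(t_0)-E[X^{(j)}(t_0)\mid\text{data}]\big)^2}{\operatorname{Var}[X^{(j)}(t_0)\mid\text{data}]}$$
*is unbounded over quantized data.*

*Proof.* Fix $n>j$ and let $t_i=t_0+i\varepsilon$. Let $w_i$ be the $j$th derivative at $0$ of the $i$th Lagrange polynomial for the nodes $1,\dots,n$. The zeros of that polynomial are all positive, so $w_i\ne0$. By Taylor's formula in quadratic mean,
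$$\varepsilon^jX^{(j)}(t_0)=\sum_iw_iX(t_i)+Z,$$
where $Z$ has prior variance $O(\varepsilon^{2n})$.

Let $\Sigma$ be the covariance matrix of $y=(X(t_i))$. The divided differences of orders $0,\dots,n-1$ converge to linearly independent variables. Hence $y'\Sigma^{-1}y=O(\varepsilon^{2-2n}|y|^2)$.

Take the data $0\le w_iX(t_i)\le\delta$, with $\delta=\varepsilon^{n-1/2}$. Then $\hat f=0$. On the box, $y'\Sigma^{-1}y=O(\varepsilon)$, so the posterior of $y$ is asymptotically uniform. Also $E[Z^2\mid y]$ is at most $1+y'\Sigma^{-1}y$ times the prior variance of $Z$, and so is $o(\delta^2)$.

The mean and variance of $\varepsilon^jX^{(j)}(t_0)/\delta$ therefore tend to $n/2$ and $n/12$ as $\varepsilon\to0$. The ratio tends to $3n$, and $n$ is arbitrary. ∎

**Remarks.** Theorem 6 applies to the covariance $e^{-(s-t)^2}$, and to every nonzero stationary process having a spectral density with all moments finite. We have not settled the case of fractional smoothness, where the Markov property used in Lemma 4 is not available. The best value of $C_m$ for $m\ge2$ is also left open.
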